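# A Short Deterministic Proof of Guarantee Transfer from Robust MPC to Its Neural Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing a robust model predictive controller by a neural network removes the online optimization, but the closed-loop guarantees must then be proved again. Alsmeier, Pfefferkorn and Findeisen showed that feasibility and input-to-state stability survive almost surely under bounded, absolutely continuous i.i.d. noise. They require a predictive controller that is robust against noise and approximation error, and training data that cover its regular states. We give a short deterministic proof. For Lipschitz dynamics and networks, compact constraints, a regular initial state, and the same robustness and coverage conditions, both guarantees hold for every noise sequence within the design bound. The set of irregular states need only have empty interior. We also prove the robustness of the underlying constraint-tightening scheme from the usual terminal conditions, provided that the minimizers are global and the terminal set lies in the tightened state constraints. Scalar examples show that neither proviso can simply be omitted. The proofs use no probabilistic argument, no Lyapunov theorem and no comparison lemma.

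## 1 Introduction

Model predictive control (MPC) enforces state and input constraints by solving an optimal control problem at every sampling instant [11]. When this is too expensive, the feedback law can be sampled offline and replaced by a neural network (NN). The question is then whether constraint satisfaction and stability are retained.

A common answer treats the approximation error as a disturbance and tightens the constraints accordingly. Pin et al. [10] do so with Lipschitz bounds. Hertneck et al. [7] and Yu et al. [13] validate the error statistically, and [2] bounds it through Lipschitz constants and the density of the training data. These arguments need the error bound at the states that the closed loop visits. This is a real restriction, because a continuous network cannot follow a large jump of the MPC law.

Alsmeier, Pfefferkorn and Findeisen [1, Theorem 16] allow the error bound to fail on a null set of irregular states. They show that absolutely continuous noise keeps the state out of this set almost surely. They then import feasibility and input-to-state stability (ISS) from the robust MPC theorem of Limón, Álamo and Camacho [9]. The stability part of that theorem rests in turn on the ISS-Lyapunov theorem [8, Lemma 3.5], whose usual proof combines an invariant sublevel set with a comparison lemma. Versions for discontinuous dynamics are given in [6] and [4, Theorem 4.1]. We know of no other proof of the result in [1].

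We keep two short computations from this chain: the shifted input sequence of [9] and the triangle inequality of [1, 2]. The rest is replaced by elementary arguments. The contributions are as follows.

(i) A small perturbation of the noise replaces the probabilistic argument. For a robust MPC and under the coverage condition of [1], the guarantees hold from every regular initial state and for every noise sequence within the design bound (Theorem 7).

(ii) A scalar recursion replaces the ISS-Lyapunov theorem. The upper bound on the value function needs no separate construction, since it is a special case of the descent inequality. This proves robustness of the MPC for global minimizers and terminal ingredients compatible with the tightening (Proposition 4).

(iii) Two examples show that the robustness hypothesis of [1] does not follow from the other assumptions listed there.

Section 2 defines the MPC and proves its robustness. Section 3 transfers the guarantees to the network and recovers [1, Theorem 16]. Section 4 contains the examples, and Section 5 concludes. No cited result is used in the proofs.

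## 2 The Robust MPC Underlying the Neural Controller

We introduce the system and the optimal control problem of [1], state what robustness means, and then prove it.

### 2.1 System, Constraints and Costs

The plant is

$$x_{k+1}=f(x_k,u_k)+\nu_k,$$

with noise $\nu_k$ and constraints $x_k\in\mathcal X\subset\mathbb R^{n_x}$, $u_k\in\mathcal U\subset\mathbb R^{n_u}$. We fix a norm on each space and write $\mathbb B_s$ for the closed ball of radius $s$ about the origin. The Pontryagin difference is $\mathcal A\ominus\mathbb B_s=\{p\mid p+\mathbb B_s\subset\mathcal A\}$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

**Assumption 1.** The sets $\mathcal X$ and $\mathcal U$ are compact neighborhoods of the origin. The map $f$, the stage cost $l$ and the terminal cost $V_{\mathrm T}$ are continuous, $f(0,0)=0$, and $l$ and $V_{\mathrm T}$ are positive definite. On $\mathcal X\times\mathcal U$, the functions $f$, $l$, $V_{\mathrm T}$ are Lipschitz in $x$ with constants $L,L_l,L_v>0$, respectively, and $f$ is Lipschitz in $u$ with constant $L_{f,u}>0$.

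These properties follow from [1, Assumptions 1–3]. They provide a function $a_0\in\mathcal K_\infty$ with

$$a_0(\|x\|)\le l(x,u)\qquad\text{on }\mathcal X\times\mathcal U. \tag{1}$$

Indeed, let $R=\max_{x\in\mathcal X}\|x\|$, and let $m(\tau)$ be the minimum of $l$ over the points of $\mathcal X\times\mathcal U$ with $\|x\|\ge\min\{\tau,R\}$. Then $m$ is nondecreasing and positive for $\tau>0$, so we can take $a_0(s)=R^{-1}\int_0^s m(\tau)\,d\tau$.

### 2.2 Optimal Control Problem and Robustness

Fix an approximation tolerance $\epsilon>0$ and a noise bound $\epsilon_\nu>0$, and set

$$r=L_{f,u}\epsilon+\epsilon_\nu,\qquad r_0=0,\qquad r_{n+1}=r_n+L^n r.$$

For a state $x$ and an input sequence $\mathbf u=(u_0,\dots,u_{N-1})$, $N\ge1$, let $z_0=x$ and $z_{n+1}=f(z_n,u_n)$. The optimal control problem is

$$
\begin{aligned}
\min_{\mathbf u}\quad & J(x,\mathbf u)=\sum_{n=0}^{N-1}l(z_n,u_n)+V_{\mathrm T}(z_N)\\
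\text{s.t.}\quad & u_n\in\mathcal U\ominus\mathbb B_\epsilon,\quad z_n\in\mathcal X\ominus\mathbb B_{r_n}\qquad(0\le n<N),\\
& z_N\in\mathcal X_{\mathrm T}=\{z\in\mathbb R^{n_x}\mid V_{\mathrm T}(z)\le\alpha_v\},
\end{aligned}\tag{2}
$$

where $\alpha_v>0$. The feasible pairs $(x,\mathbf u)$ form a closed subset of $\mathcal X\times\mathcal U^N$. Hence $J$ is bounded on them, and the set $\mathcal X_N\subset\mathcal X$ of feasible states is compact.

A *solution branch* assigns a feasible sequence $\mathbf u^*(x)$ to each $x\in\mathcal X_N$. We fix one and define the MPC law by $\kappa(x)=u_0^*(x)$. For any states $x_0,\dots,x_k\in\mathcal X_N$, the *total disturbance* and its size are

$$\bar w_j=x_{j+1}-f(x_j,\kappa(x_j)),\qquad d_k=\max_{j<k}\|\bar w_j\|,\qquad d_0=0. \tag{3}$$

**Definition 2.** The MPC is *$r$-robust* if

(a) $f(x,\kappa(x))+\mathbb B_r\subset\mathcal X_N$ for every $x\in\mathcal X_N$, and

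(b) there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that every sequence $x_0,\dots,x_k\in\mathcal X_N$ with $d_k\le r$ satisfies $\|x_k\|\le\beta(\|x_0\|,k)+\gamma(d_k)$.

These are robust recursive feasibility and ISS for disturbances in $\mathbb B_r$. Condition (iii) of [1, Theorem 16] asks that the MPC be designed to be robust against the total disturbance. The proof there uses this condition through properties (a) and (b), which are the conclusions of [1, Theorem 5 and Corollary 6] at radius $r$. We therefore take Definition 2 as its precise meaning.

### 2.3 Terminal Conditions and Proof of Robustness

So that no work is left to [9], we derive Definition 2 from conditions on the design.

**Assumption 3.** There are $\alpha\ge\alpha_v$ and a map $\kappa_{\mathrm T}$ on $\Phi=\{x\in\mathcal X\mid V_{\mathrm T}(x)\le\alpha\}$ such that the following hold.

(i) For $x\in\Phi$ and $u=\kappa_{\mathrm T}(x)$, we have $u\in\mathcal U\ominus\mathbb B_\epsilon$, $f(x,u)\in\mathcal X_{\mathrm T}$ and $l(x,u)+V_{\mathrm T}(f(x,u))\le V_{\mathrm T}(x)$.

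(ii) $L_vL^{N-1}r\le\alpha-\alpha_v$.

(iii) $\mathcal X_{\mathrm T}\subset\mathcal X\ominus\mathbb B_{r_N}$.

(iv) Each $\mathbf u^*(x)$ is a global minimizer of (2).

Items (i) and (ii) come from [1, Assumption 4], taken at radius $r$. Item (iii) is customary, see [7, Assumption 4], but is not listed in [1]. A footnote in [1] waives item (iv). Section 4 shows that the MPC itself can fail to be robust if either item is deleted, and Remark 5 weakens (iv).

**Proposition 4.** (Robustness of the MPC, cf. [9].) Under Assumptions 1 and 3, the MPC is $r$-robust.

**Proof.** We shift the optimal sequence, turn the resulting cost estimate into an inequality between any two feasible states, and iterate that inequality.

**Step 1:** Let $x\in\mathcal X_N$ and $\mathbf u=\mathbf u^*(x)$, with predictions $z_n$. Let $y$ satisfy $\delta:=\|y-z_1\|\le r$. Put $y_0=y$ and $y_n=f(y_{n-1},u_n)$ for $1\le n<N$. By induction on $n$,

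$$\|y_n-z_{n+1}\|\le L^n\delta,\qquad y_n+\mathbb B_{r_n}\subset z_{n+1}+\mathbb B_{r_{n+1}}\subset\mathcal X\qquad(0\le n<N).$$

Here the inequality gives the first inclusion. The second inclusion is a constraint of (2), or Assumption 3(iii) if $n=N-1$. Together they place $y_n$ and $z_{n+1}$ in $\mathcal X$, so the Lipschitz bound gives the next inequality.

In particular, $V_{\mathrm T}(y_{N-1})\le\alpha_v+L_vL^{N-1}r\le\alpha$, so $y_{N-1}\in\Phi$. By Assumption 3(i), the sequence $\mathbf u'=(u_1,\dots,u_{N-1},\kappa_{\mathrm T}(y_{N-1}))$ is feasible at $y$. This proves (a). With $c_0=L_l\sum_{n=0}^{N-2}L^n+L_vL^{N-1}$, we also get

$$J(y,\mathbf u')\le\sum_{n=1}^{N-1}l(y_{n-1},u_n)+V_{\mathrm T}(y_{N-1})\le J(x,\mathbf u)-l(x,u_0)+c_0\delta. \tag{4}$$

**Step 2:** Choose $c\ge c_0$ so large that $V(x):=J(x,\mathbf u^*(x))/c\le r$ on $\mathcal X_N$, and put $a=a_0/c$. By (1), $a(\|x\|)\le V(x)$. Moreover,

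$$V(y)\le V(x)-a(\|x\|)+\|y-f(x,\kappa(x))\|\qquad\text{for all }x,y\in\mathcal X_N. \tag{5}$$

If the last term is at most $r$, this follows from (4), (1) and optimality at $y$. Otherwise the right-hand side exceeds $r\ge V(y)$.

Assumption 3(i) at the origin forces $\kappa_{\mathrm T}(0)=0$. Together with (iii), this makes the zero sequence feasible at $x=0$, with cost zero. Thus $V(0)=0$ and $\kappa(0)=0$, and (5) with $x=0$ becomes

$$V(y)\le\|y\|\qquad\text{for all }y\in\mathcal X_N. \tag{6}$$

**Step 3:** Fix $x_0,\dots,x_k\in\mathcal X_N$ and set

$$s=\frac{\|x_0\|}{k+1},\qquad t=s+d_k,\qquad M=a^{-1}(t)+t.$$

Let $j<k$. If $a(\|x_j\|)\ge t$, then (5) gives $V(x_{j+1})\le V(x_j)-s$. Otherwise (5) and (6) give $V(x_{j+1})\le\|x_j\|+d_k\le M$. In both cases $V(x_{j+1})\le\max\{V(x_j)-s,\,M\}$. Starting from $V(x_0)\le\|x_0\|$, we obtain

$$a(\|x_k\|)\le V(x_k)\le\max\{\|x_0\|-ks,\,M\}=\max\{s,M\}=M.$$

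With the $\mathcal K_\infty$ function $\chi(\tau)=a^{-1}(a^{-1}(\tau)+\tau)$, it follows that

$$\|x_k\|\le\chi\Big(\frac{\|x_0\|}{k+1}+d_k\Big)\le\chi\Big(\frac{2\|x_0\|}{k+1}\Big)+\chi(2d_k).$$

This proves (b). ∎

Step 1 is the argument of [9]. Using boundedness to extend a local estimate, as in Step 2, is a familiar device [11, Chapter 2]. The two cases in Step 3 are those of every ISS-Lyapunov argument [8]. The saving comes from letting the threshold $t$ depend on the final time $k$. The decrement is then constant, and no comparison lemma is needed.

**Remark 5.** Property (a) was proved for every solution branch. For (b), optimality served only to ensure that $V(0)=0$ and that $\mathbf u^*(y)$ costs no more than the shifted sequence $\mathbf u'$. Proposition 4 therefore holds for every branch with these two properties, in the spirit of suboptimal MPC [12].

## 3 Transfer of the Guarantees to the Neural Controller

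We now close the loop with the network. This section uses only Assumption 1 and Definition 2, so it applies to any robust solution branch, globally optimal or not.

### 3.1 Network and Training Data

Let $\mathcal D$ be a set of training pairs $(x^*,\kappa(x^*))$ with $x^*\in\mathcal X_N$. As in [1, Assumptions 7 and 10], we require the following.

**Assumption 6.** The network $\kappa_{\mathrm{NN}}$ is Lipschitz on $\mathcal X$ with constant $L_{\mathrm{NN}}>0$, and $\|\kappa(x^*)-\kappa_{\mathrm{NN}}(x^*)\|\le\epsilon_{\mathcal D}$ at every training input $x^*$.

The closed loop is

$$x_{k+1}=F(x_k)+\nu_k,\qquad F(x)=f(x,\kappa_{\mathrm{NN}}(x)). \tag{7}$$

The map $F$ is continuous on $\mathcal X$, even where $\kappa$ jumps. This is what allows us to dispense with probability.

### 3.2 Closed-Loop Feasibility and Stability

Let $\mathcal Z\subset\mathcal X_N$ be a set of *irregular* states, and call the states in $\mathcal X_N\setminus\mathcal Z$ *regular*. The conditions below are numbered as in [1, Theorem 16].

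**Theorem 7.** (Guarantee transfer.) Assume the following.

(i) Assumptions 1 and 6 hold.

(ii) The noise is any sequence with $\|\nu_k\|\le\epsilon_\nu$.

(iii) The MPC is $r$-robust, with functions $\beta$ and $\gamma$. By Proposition 4, Assumption 3 suffices for this.

(iv) The set $\mathcal Z$ has empty interior in $\mathbb R^{n_x}$.

(v) The initial state $x_0$ is regular.

(vi) There is a constant $L_{\mathrm{MPC}}^{\max}$ such that each regular state $x$ lies in a set $\mathcal N(x)$ on which $\kappa$ is $L_{\mathrm{MPC}}^{\max}$-Lipschitz, and $\mathcal N(x)$ contains a training input $x^*$ with

$$\|x-x^*\|\le\frac{\epsilon-\epsilon_{\mathcal D}}{L_{\mathrm{MPC}}^{\max}+L_{\mathrm{NN}}}.$$

Then the trajectory of (7) satisfies, for every $k\ge0$,

1. *feasibility:* $x_k\in\mathcal X_N$ and $\kappa_{\mathrm{NN}}(x_k)\in\mathcal U$;
2. *input-to-state stability:* $\|x_k\|\le\beta(\|x_0\|,k)+\gamma(\min\{d_k,r\})$, with $d_k$ as in (3).

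**Proof.** We examine one step from a regular state, construct nearby trajectories that visit only regular states, and pass to the limit.

**Step 1:** Let $x$ be regular, and take $x^*$ from (vi). The triangle inequality gives

$$\|\kappa(x)-\kappa_{\mathrm{NN}}(x)\|\le L_{\mathrm{MPC}}^{\max}\|x-x^*\|+\epsilon_{\mathcal D}+L_{\mathrm{NN}}\|x^*-x\|\le\epsilon.$$

Since $\kappa(x)\in\mathcal U\ominus\mathbb B_\epsilon$, the Lipschitz bound in $u$ and Definition 2(a) yield

$$\kappa_{\mathrm{NN}}(x)\in\mathcal U,\qquad F(x)+\mathbb B_{\epsilon_\nu}\subset f(x,\kappa(x))+\mathbb B_r\subset\mathcal X_N. \tag{8}$$

**Step 2:** For $\eta>0$, put $x_0^\eta=x_0$ and $x_{k+1}^\eta=F(x_k^\eta)+\nu_k^\eta$, where we choose

$$\nu_k^\eta\in\mathbb B_{\epsilon_\nu}\cap(\nu_k+\mathbb B_\eta)\qquad\text{such that}\qquad x_{k+1}^\eta\notin\mathcal Z.$$

This is possible because the intersection has interior points and $\mathcal Z$ has none. By (v), (8) and induction, every $x_k^\eta$ is regular, and the total disturbance of this sequence stays in $\mathbb B_r$. Hence (8) and Definition 2(b) give

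$$x_k^\eta\in\mathcal X_N,\qquad\kappa_{\mathrm{NN}}(x_k^\eta)\in\mathcal U,\qquad\|x_k^\eta\|\le\beta(\|x_0\|,k)+\gamma(r). \tag{9}$$

**Step 3:** Let $\eta\to0$. If $x_k^\eta\to x_k$, then $x_k$ lies in the closed set $\mathcal X_N$, and continuity of $F$ gives $x_{k+1}^\eta\to x_{k+1}$. So $x_k^\eta\to x_k$ for every $k$, and all three statements in (9) pass to the limit. This proves feasibility, and it proves the stability estimate when $d_k>r$. When $d_k\le r$, Definition 2(b) applies to $x_0,\dots,x_k$ directly. ∎

We finish by checking that Theorem 7 contains [1, Theorem 16]. Condition (i) follows from the assumptions made there, condition (iii) was discussed after Definition 2, and condition (v) is unchanged.

In [1], the noise is i.i.d. and absolutely continuous, with values in a compact set contained in $\mathbb B_{\epsilon_\nu}$. Every realization therefore satisfies (ii).

The set $\mathcal Z$ in [1] consists of the states where the linear independence constraint qualification, strict complementarity or the second-order sufficient condition fails. It is assumed to be a null set. It thus contains no ball, which is (iv).

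Condition (vi) is that of [1] with its notation written out: there, $L_{\mathrm{MPC}}^{\max}$ is by definition a common bound on the Lipschitz constants of $\kappa$ on the neighborhoods $\mathcal N(x)$.

Finally, along (7) we have

$$\bar w_k=f(x_k,\kappa_{\mathrm{NN}}(x_k))-f(x_k,\kappa(x_k))+\nu_k,$$

which is the total disturbance of [1]. Since $\gamma(\min\{d_k,r\})\le\gamma(d_k)$, feasibility and ISS with respect to $\bar w_k$ hold for every realization, with the same functions $\beta$ and $\gamma$ as for the MPC. In particular, they hold almost surely.

**Remark 8.** Theorem 7 covers correlated, adversarial and zero noise. Such trajectories may enter $\mathcal Z$, where we make no claim that the approximation error is at most $\epsilon$. The ultimate bound $\gamma(r)$ holds nonetheless. The general principle that semicontinuity turns almost sure constraints into robust ones is known, see for example [3, Lemma 3.4]. Steps 2 and 3 obtain the robust statement without proving the almost sure one first.

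## 4 Examples

The following examples are not needed for the proofs. They show that tightening the constraints at radius $r$ and imposing [1, Assumptions 1–4] does not by itself make the MPC robust. The robustness condition of [1, Theorem 16] therefore cannot be read as asking for the tightening alone.

Both examples are scalar, with

$$N=1,\quad f(x,u)=u,\quad\mathcal U=[-5,5],\quad V_{\mathrm T}(x)=x^2,\quad\kappa_{\mathrm T}=0,\quad\alpha=25,\quad\epsilon=\epsilon_\nu=\tfrac14.$$

The noise is i.i.d. and uniform on $[-\tfrac14,\tfrac14]$. We take $L=L_{f,u}=1$ and $L_v=10$, so $r=\tfrac12$. In both cases $l(x,0)=x^2$ and $\alpha_v\le16$, so Assumption 3(i) and (ii) hold.

The law $\kappa$ will be constant or a single rectified linear unit, and we take $\kappa_{\mathrm{NN}}=\kappa$. The irregular set in the sense of [1] is finite, and a fine grid of training inputs satisfies condition (vi).

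### 4.1 A Terminal Set Outside the Tightened Constraints

Let $\mathcal X=[-1,5]$, $\alpha_v=1$ and $l(x,u)=\tfrac12x^2+\tfrac12(x+u)^2$. Then $\partial_uJ=x+3u$, and the terminal constraint is $|u|\le1$. The global minimizer is $\kappa(x)=\max\{-x/3,-1\}$. Only item (iii) of Assumption 3 fails, although $\mathcal X_{\mathrm T}\subset\mathcal X$.

From the regular state $x_0=4$ we obtain $x_1=-1+\nu_0$, which leaves $\mathcal X$ with probability $\tfrac12$.

### 4.2 A Branch of Local Minimizers

Let $\mathcal X=[-5,5]$, $\alpha_v=16$ and $l(x,u)=x^2+u^2(3u^2-20u+35)$. The quadratic factor has negative discriminant, so $l$ is positive definite. Since $\partial_uJ=12u(u-2)(u-3)$, the choice $\kappa\equiv3$ is a branch of nondegenerate interior local minimizers. Only item (iv) of Assumption 3 fails.

From $x_0=0$ we obtain $x_1=3+\nu_0$ and $\bar w_0=\nu_0$. The ISS estimate would require $|3+\nu_0|\le\gamma(|\nu_0|)$. For any $\gamma\in\mathcal K$, this fails for all small $|\nu_0|$, and hence with positive probability.

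## 5 Conclusion

We gave an elementary proof of the closed-loop theorem of [1]. When the MPC is robust and the training data cover its regular states, each closed-loop trajectory from a regular state is a limit of trajectories that avoid the irregular set, provided this set has empty interior. Feasibility and ISS then hold for all noise within the design bound. Under Assumption 3, robustness of the MPC follows from the shifted input sequence and a scalar recursion. As in [1], the coverage condition remains a hypothesis that has to be verified for the controller at hand.

## References

[1] H. Alsmeier, M. Pfefferkorn, and R. Findeisen. Certified neural approximation of robust nonlinear model predictive control. arXiv:2610.29559, 2026.

[2] H. Alsmeier et al. Imitation learning of MPC with neural networks: Error guarantees and sparsification. arXiv:2501.03671, 2025.

[3] C. Geiersbach and R. Henrion. Optimality conditions in control problems with random state constraints in probabilistic or almost-sure form. arXiv:2306.03965, 2023.

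[4] R. Geiselhart and F. R. Wirth. Relaxed ISS small-gain theorems for discrete-time systems. arXiv:1406.3224, 2014.

[5] L. Grüne and J. Pannek. *Nonlinear Model Predictive Control: Theory and Algorithms*. Springer, 2nd edition, 2017. (General background.)

[6] L. Grüne and C. M. Kellett. ISS-Lyapunov functions for discontinuous discrete-time systems. *IEEE Transactions on Automatic Control*, 59(11):3098–3103, 2014.

[7] M. Hertneck, J. Köhler, S. Trimpe, and F. Allgöwer. Learning an approximate model predictive controller with guarantees. *IEEE Control Systems Letters*, 2(3):543–548, 2018. arXiv:1806.04167.

[8] Z.-P. Jiang and Y. Wang. Input-to-state stability for discrete-time nonlinear systems. *Automatica*, 37(6):857–869, 2001.

[9] D. Limón Marruedo, T. Álamo, and E. F. Camacho. Input-to-state stable MPC for constrained discrete-time nonlinear systems with bounded additive uncertainties. In *Proceedings of the 41st IEEE Conference on Decision and Control*, pages 4619–4624, 2002.

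[10] G. Pin, M. Filippo, F. A. Pellegrino, G. Fenu, and T. Parisini. Approximate model predictive control laws for constrained nonlinear discrete-time systems: Analysis and offline design. *International Journal of Control*, 86(5):804–820, 2013.

[11] J. B. Rawlings, D. Q. Mayne, and M. M. Diehl. *Model Predictive Control: Theory, Computation, and Design*. Nob Hill Publishing, 2nd edition, 2017.

[12] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings. Suboptimal model predictive control (feasibility implies stability). *IEEE Transactions on Automatic Control*, 44(3):648–654, 1999.

[13] S. Yu, Y. Sun, J. Ai, Q. Liu, and H. Chen. Learning the NMPC with stability guarantees. arXiv:2611.11163, 2026.
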